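# Meta-learning Transferable Representations at the Minimax Rate with a Single Source Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, HaoChen, Wei and Ma (2020) constructed a transfer problem for quadratic neural nets on which their algorithm MeRLin succeeds, while joint training and head-only fine-tuning fail. Their guarantee concerns one source distribution and requires infinite source data, noiseless labels and exact minimization. We strengthen both sides of this separation. First, we analyze MeRLin with a ridge head on *every* source distribution with bounded inputs, allowing finite samples, label noise and approximate minimization. Suppose the source has $K$ minimum-norm solutions, one of which supplies $s$ features that solve the target. Then the excess target risk from $n_t$ examples is $O(\sigma^2(s+\log K)/n_t)$. On the original problem this rate is minimax optimal, and $O(d)$ source examples suffice at any width. Second, we give a $d$-dimensional problem that MeRLin learns from $O(1)$ target examples. On it, joint training needs $\Omega(d)$ examples for *every* task weight and *every* positive layerwise weight decay. Every rotation-equivariant method that fine-tunes from a source-specific solution also needs $\Omega(d)$ examples.

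## 1 Introduction

Transfer learning uses a data-rich source task to find features for a data-poor target task. It becomes difficult when the source can be solved in several ways, only some of which help the target. The learner must then use a few target examples to choose among the solutions without memorizing those examples.

Fine-tuning makes this choice before seeing the target. Joint training makes it using the target training loss. Liu et al. [1] proposed a third approach, MeRLin, which scores a representation by the validation loss of a head trained on top of it. For a source with $k$ interchangeable features, they proved that MeRLin recovers the target from $O(\log k)$ examples. They also proved that joint training needs $\Omega(d)$ examples, and that head-only fine-tuning fails with probability at least $1-1/k$.

This result leaves two questions open, as Section 3 explains.

- **Is MeRLin reliable beyond the idealized example?** The objective analyzed in [1] has nearly optimal points with constant target error, however small the optimization tolerance.
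- **Does the validation split cause the separation?** The comparison in [1] penalizes the target head of joint training but not that of MeRLin. If this penalty is removed, joint training also succeeds with $O(\log k)$ examples.

We show that a ridge head makes MeRLin reliable, and that on a suitable problem no tuning of joint training can replace the split.

Our contributions are the following. (1) We prove a lower bound for joint training that holds simultaneously over all task weights and positive layerwise penalties, and a lower bound for fine-tuning of all layers (Theorem 1). (2) We prove a fast-rate guarantee for MeRLin on general source distributions (Theorem 2). (3) On the original problem, we show that its target sample complexity is optimal, and that its total sample complexity is optimal in $d$ among rotation-equivariant algorithms (Corollary 1 and Theorem 3).

## 2 Setup and Preliminaries

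We observe $n_s$ i.i.d. examples $\widehat{\mathcal D}_s$ from a source distribution $\mathcal D_s$ and $n_t$ i.i.d. examples $\widehat{\mathcal D}_t$ from a target distribution $\mathcal D_t$, both on $\mathbb R^d\times\mathbb R$. The symbols $c,C$ denote positive constants that may change between occurrences.

**Models.** A feature extractor $\phi=[\phi_1,\dots,\phi_m]\in\mathbb R^{d\times m}$ computes $h_\phi(x)=((\phi_i^\top x)^2)_{i\le m}$. With a head $\theta\in\mathbb R^m$, the prediction is
$$f_A(x)=x^\top Ax,\qquad A=A(\theta,\phi)=\sum_i\theta_i\phi_i\phi_i^\top .$$
We write $L_{\mathcal D}(\theta,\phi)$ or $L_{\mathcal D}(A)$ for the mean squared loss, and $\Omega(\theta,\phi)=\|\theta\|^2+\|\phi\|_F^2$ for the weight decay. The excess target risk of a predictor $f$ is $\mathcal E(f)=\mathbb E_{\mathcal D_t}(f(x)-\mathbb E[y|x])^2$.

**Joint training** minimizes, for $\alpha\in[0,1]$ and $\lambda_s,\lambda_t,\lambda_\phi>0$,
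$$(1-\alpha)L_{\mathcal D_s}(\theta_s,\phi)+\alpha L_{\widehat{\mathcal D}_t}(\theta_t,\phi)+\lambda_s\|\theta_s\|^2+\lambda_t\|\theta_t\|^2+\lambda_\phi\|\phi\|_F^2. \tag{1}$$
As in [1], this baseline receives infinite source data. Only the case $\lambda_s=\lambda_t=\lambda_\phi$ is treated there.

**Fine-tuning** is any randomized map from a pre-trained network and $\widehat{\mathcal D}_t$ to a quadratic predictor $f_B$. An algorithm is *equivariant* if applying an orthogonal matrix $O$ to all training inputs and pre-trained neurons changes the law of $B$ to that of $OBO^\top$. This covers gradient descent and SGD on either or both layers, with momentum, weight decay, an $\ell_2$ penalty toward the initialization, or early stopping. It does not cover coordinatewise methods such as Adam.

**Instance I** is the problem of [1], with label noise added on the target. Call a variable *ternary* if it is uniform on $\{0,\pm1\}$, and let $2\le k\le d$.

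- In the source, $y\sim\mathrm{Bernoulli}(\pi)$ with $\pi=2/3$. The first $k$ coordinates equal $y$ times independent random signs. The remaining *nuisance* coordinates are independent and ternary.
- In the target, all coordinates are independent and ternary, and
$$y=\theta_\star x_1^2+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2),\quad\theta_\star\in[0,1]. \tag{2}$$

The case studied in [1] is $\theta_\star=1$, $\sigma=0$.

## 3 Limitations of the Known Separation

Consider Instance I with $\theta_\star=1$, $\sigma=0$ and $0<\lambda<0.1$. By [1, Lemma 4], each minimizer of $L_{\mathcal D_s}+\lambda\Omega$ has a single nonzero neuron, directed along some $e_j$ with $j\le k$.

*Joint training succeeds when its target head is free.* The neuron along $e_1$ has zero target loss. So every minimizer of $L_{\mathcal D_s}+\lambda\Omega+L_{\widehat{\mathcal D}_t}$ is one of these single-neuron networks and interpolates the target data. It recovers the target unless all labels vanish, or $x_j^2=x_1^2$ on the entire sample for some $j\neq1$. These events have total probability at most $k(5/9)^{n_t}$. A separation that survives tuning therefore calls for a new instance.

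*MeRLin is unstable when its target head is free.* Let $m\ge2$, and let $v$ be the projection of $e_1$ onto the span of the target inputs. Take the source minimizer along $e_2$ and add the neuron $tv$, whose feature equals $t^2y$ on every target example. With probability $1-Ce^{-cn_t}$ the two features are linearly independent on the training half. The fitted predictor is then $(v^\top x)^2$, which has zero validation loss. The objective is within $\lambda t^2$ of its minimum, for any $t>0$. Yet $\|v\|^2=O(n_t/d)$ with high probability when $n_t\le cd$, so the excess risk is bounded below by a constant (see (7) and (8) below).

## 4 MeRLin with a Ridge Head

A ridge penalty prevents the head from amplifying tiny neurons. Such a penalty already appears in the practical implementation of [1], though not in its theorem. Split $\widehat{\mathcal D}_t$ into halves $\widehat{\mathcal D}_t^{\rm tr}$ and $\widehat{\mathcal D}_t^{\rm val}$. For $\gamma\in(0,1]$, let
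$$\widehat\theta(\phi)=\arg\min_\theta L_{\widehat{\mathcal D}_t^{\rm tr}}(\theta,\phi)+\gamma\|\theta\|^2,\qquad L_{\rm val}(\phi)=L_{\widehat{\mathcal D}_t^{\rm val}}(\widehat\theta(\phi),\phi).$$
MeRLin minimizes
$$L_{\widehat{\mathcal D}_s}(\theta_s,\phi)+\lambda\,\Omega(\theta_s,\phi)+\rho\,L_{\rm val}(\phi) \tag{3}$$
and predicts with $\widehat f_\phi=\widehat\theta(\phi)^\top h_\phi$. An *$\varepsilon$-minimizer* is a point whose objective is within $\varepsilon$ of the infimum.

We always take $\rho=\lambda^{5/4}$. Since $\rho\ll\lambda$, the validation loss cannot pay for a neuron large enough to memorize. Since $\rho\gg\lambda^{3/2}$, it still decides among the source solutions.

## 5 Theoretical Analysis with Two-layer Quadratic Neural Nets

**Source distribution of Instance II.** Let $r$ be even, $k\ge2$ and $d=(k+1)r$. The input consists of $k$ *views* in $\mathbb R^r$, followed by $r$ independent ternary nuisance coordinates. Set
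$$W=\mathrm{diag}(w_1,\dots,w_r),\qquad w_i=(-1)^{i+1}\Big(1+\frac{i-1}{r}\Big).$$
Draw $y\sim\mathrm{Bernoulli}(\pi)$ with $0<\pi\le1/2$. Given $y$, the views are independent.

- If $y=1$, each view is the first basis vector of $\mathbb R^r$ times a random sign.
- If $y=0$, each view is $0$ with probability $1/2$, and otherwise is $|W|^{-1/2}z$. The odd and even coordinates of $z$ form two independent uniform unit vectors in $\mathbb R^{r/2}$.

Let $A_j$ be the $d\times d$ matrix equal to $W$ on view $j$ and zero elsewhere. Then $y=f_{A_j}(x)$ for every $j\le k$. We use the same notation on Instance I, with $r=1$ and $A_j=e_je_j^\top$.

**Target distribution of Instance II.** In views $1,\dots,k-1$, all coordinates except the first are zero. All remaining coordinates, which we call *active*, are independent and ternary. The label follows (2). Thus view 1 offers one useful feature, whereas view $k$ offers $r$ useless features that can interpolate a small sample.

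When $\theta_\star=1$, the best constant predictor has excess risk $2/9$. The first theorem shows that the baselines do essentially no better.

**Theorem 1.** *There is a universal constant $C_0$ such that, for every $\beta\in(0,1)$, the following hold with $c,C$ depending only on $\beta$. Let $\theta_\star=1$ and $\sigma\le1$.*

*(a) On Instance II, let $\pi\le d^{-C_0}$ and $n_t\le cr$. With probability at least $1-Ce^{-cr}$, simultaneously for all $m\ge r+2$, $\alpha\in[0,1]$ and $\lambda_s,\lambda_t,\lambda_\phi>0$, every minimizer of (1) has excess target risk at least $\frac29(1-\beta)^2$.*

*(b) Let $N=d$ on Instance I and $N=r$ on Instance II, and let $n_t\le cN$. Suppose the pre-trained neurons are supported on a view $j\ne1$. Then every equivariant fine-tuning algorithm has excess target risk at least $\frac29(1-\beta)^2$ with probability at least $1-Ce^{-cN}$.*

Because part (a) is simultaneous, it covers hyperparameters chosen after seeing the data. The hypothesis of (b) holds with probability at least $1-1/k$ when pre-training returns a minimum-norm source interpolant and breaks ties symmetrically. On Instance I, the same is true for pre-training with any weight decay $\lambda>0$ [1, Lemma 4].

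**General source distributions.** Now let the inputs of both tasks be bounded, and let the source label have a finite fourth moment. Let $f_s$ be the best quadratic form for the source, and put $\sigma_s=\|y-f_s\|_{L^4(\mathcal D_s)}$. We do not assume that $f_s=\mathbb E[y|x]$. Define:

- $\mathcal L=\{A: f_A=f_s\text{ almost surely under }\mathcal D_s\}$, and $\Omega_*$ as the least $\Omega(\theta,\phi)$ over networks of any width with $A(\theta,\phi)\in\mathcal L$.
- The set $\mathcal S$ of *source solutions*: the width-$m$ feature extractors of networks attaining this minimum. Distances between extractors are Frobenius distances up to permutations and sign changes of neurons.
- $\Gamma$, a constant with $\mathrm{dist}_F(A,\mathcal L)\le\Gamma\|f_A-f_s\|_{L^2(\mathcal D_s)}$ for all symmetric $A$.
- $\kappa_s,\kappa_t\ge1$, constants with $\mathbb Ef_A^4\le\kappa(\mathbb Ef_A^2)^2$ for all $A$ in the respective domain.

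By equivalence of norms in finite dimension, $\Gamma,\kappa_s,\kappa_t$ are always finite.

**Transferability.** We assume that for *some* $\phi^\circ\in\mathcal S$ and some head $\theta^\circ$, the function $f^\circ=\theta^{\circ\top}h_{\phi^\circ}$ satisfies $|\mathbb E[y|x]-f^\circ(x)|\le\omega$ on the target. The target noise is conditionally $\sigma$-sub-Gaussian. The features of $\phi^\circ$ span a subspace $\mathcal H\subset L^2(\mathcal D_t)$ of dimension $s$, on which $\|f\|_{\psi_2}\le\kappa'\|f\|_{L^2}$.

Let $P\ge2$ be an upper bound on $d,\|x\|,\Omega_*,\Gamma,\kappa_s,\sigma,\omega,\|\theta^\circ\|$ and $1/\gamma$. Let $K$ be the covering number of $\mathcal S$ at radius $P^{-C_1}$, where $C_1$ is a sufficiently large universal constant. If there are finitely many source solutions up to symmetry, $K$ is at most their number.

**Theorem 2.** *There are $\lambda_0=\lambda_0(\mathcal D_s,m,P)>0$ and $C=C(\kappa_t,\kappa')$ with the following property. Let $0<\lambda\le\lambda_0$, $\varepsilon\le\rho$ and $0<\xi\le1/2$, and suppose*
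$$n_t\ge C\Big(s+\log\frac K\xi\Big),\qquad n_s\ge C\kappa_s^2\Big(d\min\{m,d\}+\log\frac1\xi+\frac{\sigma_s^2d^2}{\xi\lambda^{3/2}}\Big).$$
*Then with probability at least $1-\xi$, every $\varepsilon$-minimizer of (3) satisfies*
$$\mathcal E(\widehat f_\phi)\le C\Big(\frac{\sigma^2\,(s+\log(K/\xi))}{n_t}+\omega^2+\gamma(1+\|\theta^\circ\|^2)+\frac\varepsilon\rho\Big).$$

The target sample pays only for choosing a source solution and for fitting the transferable head. The other solutions may have many more than $s$ active features.

In general, $\lambda_0$ comes from a compactness argument. On the two instances it is inverse polynomial and independent of the width.

**Corollary 1.** *On Instance I or II, let $m\ge r$, $0<\lambda\le\big(\frac{\pi\gamma}{d(1+\sigma)}\big)^{C}$ and $n_t\ge C\log(k/\xi)$, where $C$ is universal. Suppose $n_s\ge C(d+\log\frac1\xi)$ on Instance I, or $n_s\ge(d/\pi)^C\log\frac1\xi$ on Instance II. With probability at least $1-\xi$, every $\rho\gamma$-minimizer of (3) satisfies*
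$$\mathcal E(\widehat f_\phi)\le C\Big(\frac{\sigma^2\log(k/\xi)}{n_t}+\gamma\Big).$$

Neither sample size depends on $\gamma$, so the second term can be made arbitrarily small. Now take Instance II with fixed $k$, $\theta_\star=1$, $\sigma\le1$ and $\pi=d^{-C_0}$. MeRLin reaches any fixed accuracy with $O(1)$ target examples and polynomially many source examples. By Theorem 1, the baselines need a number of target examples linear in $d$.

The last theorem shows that the sample sizes on Instance I cannot be improved.

**Theorem 3.** *Consider Instance I, and let $c,C$ be universal constants.*

*(a) Let the target label be $\theta_\star x_j^2+\zeta$, with $j\le k$ and $\theta_\star\in[0,1]$ unknown. Every estimator, even one that knows $\mathcal D_s$, has for some such target excess risk at least $c\min\{1,\sigma^2\log k/n_t\}$ with probability at least $c$. If $\sigma=0$ and $n_t\le\log_2k-1$, it has for some such target excess risk at least $1/9$ with probability at least $1/2$.*

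*(b) Let $\theta_\star=1$, $d\ge C$ and $n_s+n_t\le cd$. Every equivariant algorithm that maps the two samples to a quadratic predictor has excess risk at least $1/18$ with probability at least $1/2$.*

By symmetry, Corollary 1 applies to all the targets in (a). The proofs are in Appendix A.

## 6 Additional Related Work

The closest work is [1], to which the algorithm, Instance I and the idea of comparing against a memorizing neuron are due. Du et al. [2] and Tripuraneni et al. [3] obtain transfer guarantees when diverse source tasks determine the relevant representation. Here a single source leaves it undetermined. Lee et al. [4] train several diverse predictors explicitly and select one using a few target labels. The last step of our proof of Theorem 2 is a similar, classical hold-out argument. The preceding steps show that it applies to (3), although (3) optimizes all $md$ weights against the validation set.

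Bai et al. [5] and Saunshi et al. [6] study the train-validation split with many tasks. The latter show that, without splitting or regularization, there are bad high-rank representations of nearly optimal loss. Instance II uses the same preference of the training loss for expressive features. Theorem 1(a), however, concerns every minimizer under every positive layerwise weight decay. Wang et al. [7] relate multi-task and meta-learning objectives, and Lippl and Lindsey [8] describe the penalties induced by joint training and fine-tuning in other architectures.

Lower bounds from rotation invariance go back at least to Ng [9]; see also Warmuth et al. [10]. Theorems 1(b) and 3(b) adapt that idea. Our treatment of finite source samples uses the small-ball method [11]. The $2/3$-power penalty induced by weight decay in quadratic nets appears in [1] and in Bartan and Pilanci [12].

## 7 Conclusion

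With a ridge head, MeRLin chooses among the minimum-norm solutions of a general source task at a cost logarithmic in their number, and this cost is optimal. On Instance II, no tuning of joint training reproduces this behavior.

Like those of [1], our guarantees concern minimizers of an objective, and we do not show that gradient descent finds them. They also use a small $\lambda$ and leave an error $O(\gamma)$, whereas the idealized setting of [1] allows constant $\lambda$ and gives zero error. The optimal source sample size under source label noise remains open.

## A Missing Details in Section 5

For symmetric $A$, let $R(A)=\mathrm{tr}|A|^{2/3}$, and put $c_0=3/2^{2/3}<2$. We write $\|\cdot\|_*$ for the nuclear norm. We use the following standard facts.

- **(F1)** $R(A+E)\le R(A)+R(E)$ [13]. By Hölder's inequality, $R(E)\le(d\|E\|_F)^{2/3}$.
- **(F2)** Let an $n\times N$ matrix have i.i.d. entries from a fixed centered, bounded, nondegenerate law. If $n\le cN$, its least singular value is at least $c\sqrt N$ with probability $1-2e^{-cN}$. Also, $C(D+\log\frac1\xi)$ samples of a sub-Gaussian vector in $\mathbb R^D$ estimate all directional second moments within a factor $2$, with probability $1-\xi$ [14, Theorem 4.6.1].
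- **(F3)** A quadratic polynomial $f$ in independent signs and ternary variables satisfies $\mathbb Ef^4\le C(\mathbb Ef^2)^2$ [15, Chapter 10].
- **(F4)** Sets defined by one polynomial inequality of bounded degree in $D$ parameters have VC dimension $O(D)$ [16]. With probability $1-\xi$, their frequencies in $n$ samples are uniformly within $C\sqrt{(D+\log(1/\xi))/n}$ of their probabilities [14, Section 8.3].

Given a size parameter $P\ge2$ and a small parameter $\delta\ge0$, a quantity is **negligible** if it is at most $P^C\delta^c$ whenever $\delta\le P^{-C}$, for universal $c,C$. We write $X\approx Y$ if the norm of $X-Y$ is negligible. These bounds never depend on the width $m$.

### A.1 Networks of Nearly Minimal Norm

Let $A=\sum_{i\le r}w_iv_iv_i^\top$ with orthonormal $v_i$. Its *canonical network* has $\phi_i=2^{1/6}|w_i|^{1/3}v_i$ and $\theta_i=\mathrm{sign}(w_i)(|w_i|/2)^{1/3}$, padded with zeros. It represents $A$ and has $\Omega=c_0R(A)$.

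**Lemma 1.** *Every network satisfies $\Omega(\theta,\phi)\ge c_0R(A(\theta,\phi))$. Moreover, let $P\ge d$, and let the nonzero eigenvalues $w_1,\dots,w_r$ of $A^\circ$ have magnitudes in $[1/P,P]$ and pairwise gaps at least $1/P$. If*
$$\|A(\theta,\phi)-A^\circ\|_F\le\delta\quad\text{and}\quad\Omega(\theta,\phi)\le c_0R(A^\circ)+\delta,$$
*then $\phi$ is at negligible distance from the canonical extractor of $A^\circ$.*

*Proof.* Let $a_i=\theta_i\|\phi_i\|^2$, and let $Q$ have columns $|\theta_i|^{1/2}\phi_i$. Put $S=\mathrm{diag}(\mathrm{sign}\,\theta_i)$ and $G=Q^\top Q$. Then $A=QSQ^\top$ and $G_{ii}=|a_i|$. We have
$$\Omega\ \ge\ c_0\sum_iG_{ii}^{2/3}\ \ge\ c_0\,\mathrm{tr}\,G^{2/3}\ \ge\ c_0R(A). \tag{4}$$
The first inequality is AM-GM. The second is Jensen's inequality for the spectral measure of $G$ at $e_i$. The third is the Schatten Hölder inequality $\|QSQ^\top\|_{2/3}\le\|Q\|_{4/3}^2$.

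Under the additional hypotheses, (F1) shows that every inequality in (4) has negligible slack. The spectral measure at $e_i$ has mean $G_{ii}$ and variance $\sum_{l\ne i}G_{il}^2$. It is supported in $[0,P^C]$, since $\mathrm{tr}\,G\le\Omega^{3/2}$. On this interval the second derivative of $z^{2/3}$ is at most $-P^{-C'}$. So the Jensen slack is at least $\frac12P^{-C'}\sum_{i\ne l}G_{il}^2$, and $G\approx\mathrm{diag}(|a_i|)$.

The matrix square root is $\frac12$-Hölder in operator norm, so $G^{1/2}SG^{1/2}\approx\mathrm{diag}(a_i)$ in that norm. This matrix has the same nonzero eigenvalues as $A$. By Weyl's inequality we can reorder the neurons so that $a_i\approx w_i$ for $i\le r$. These neurons contribute at least $c_0R(A^\circ)$ to $\Omega$, up to a negligible error. Hence the other neurons have negligible total squared norm.

For $i\le r$, the cost of neuron $i$ is $a_i^2/z^2+z$ with $z=\|\phi_i\|^2$. This function has second derivative at least $P^{-C'}$ on $(0,P^C]$, so negligible AM-GM slack gives $\|\phi_i\|^2\approx2^{1/3}|w_i|^{2/3}$. Finally, $AQ=QSG\approx Q\,\mathrm{diag}(a_i)$, so the $i$-th column of $Q$ satisfies $A^\circ Q_i\approx w_iQ_i$. Since $\|Q_i\|^2\approx|w_i|$, the eigenvalue gaps give $\phi_i/\|\phi_i\|\approx\pm v_i$. ∎

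**Lemma 2.** *Let $U=\sum_j|t_j|^{2/3}\le|\sum_jt_j|^{2/3}+\delta$. If $|t_j|$ is maximal, then $\sum_{l\ne j}|t_l|^{2/3}\le3\delta$.*

*Proof.* We may assume $U>\delta$. From $|\sum_lt_l|\le|t_j|^{1/3}U$ we get $|t_j|^{2/3}\ge(U-\delta)^3/U^2\ge U-3\delta$. ∎

On Instances I and II, write $A_t=\sum_jt_jA_j$, $\bar t=\sum_jt_j$ and $\ell(A)=\mathbb E_{\mathcal D_s}[f_A\mid y=1]$. Then $\ell(A_t)=\bar t$. Since $\mathbb E[xx^\top|y=1]\preceq I$,
$$|\ell(A)|\le\|A\|_*\le R(A)^{3/2}. \tag{5}$$

**Lemma 3.** *On either instance, every symmetric $A$ can be written as $A_t+E$ with $\bar t=\ell(A)$ and*
$$L_{\mathcal D_s}(A)\ge\pi(1-\bar t)^2+cd^{-4}\|E\|_F^2. \tag{6}$$
*Consequently $\mathcal L=\{A_t:\bar t=1\}$ and $\Omega_*=c_0R(A_1)$. For $m\ge r$, the source solutions are the canonical extractors of $A_1,\dots,A_k$.*

*Proof.* Let $T=\mathrm{span}\{A_j\}$. Treat each view and each nuisance coordinate as a block $x^{(j)}$. Given $y$, the blocks are independent and symmetric. So the conditional variance of $f_A$ is
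$$\sum_j\mathrm{Var}\big(x^{(j)\top}A_{jj}x^{(j)}\big)+4\sum_{j<l}\mathbb E\big(x^{(j)\top}A_{jl}x^{(l)}\big)^2,$$
where $A_{jl}$ denotes a block of $A$. On Instance I with $y=1$, this is at least $\frac29\mathrm{dist}_F(A,T)^2$.

On Instance II take $y=0$. Every block has covariance at least $I/(2r)$, which controls the off-diagonal blocks. Each nuisance square has variance $2/9$. For a view $j$, let $M=|W|^{-1/2}A_{jj}|W|^{-1/2}$ and $q=r/2$. Since the view vanishes with probability $1/2$, its variance term is at least one quarter of
$$\mathbb E(z^\top Mz)^2=\frac{(\mathrm{tr}M)^2+4\|M_{oe}\|_F^2}{q^2}+\frac{2(\|M_{oo}^0\|_F^2+\|M_{ee}^0\|_F^2)}{q(q+2)}.$$
Here $o,e$ index the odd and even coordinates, and the superscript $0$ denotes the traceless part. The right side is at least $cr^{-2}\mathrm{dist}_F(M,\mathbb R\,\mathrm{sign}W)^2$. Hence the conditional variance is at least $cr^{-2}\mathrm{dist}_F(A,T)^2$.

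In both cases, $L_{\mathcal D_s}(A)\ge\pi(1-\ell(A))^2+cd^{-2}\|E_0\|_F^2$, where $E_0$ is the component of $A$ orthogonal to $T$. Take $E=E_0-\ell(E_0)A_1$. Then $A-E\in T$, $\ell(E)=0$ and $\|E\|_F\le3d\|E_0\|_F$, which proves (6). The remaining claims follow from $R(A_t)=R(A_1)\sum_j|t_j|^{2/3}$ and Lemmas 1 and 2 with $\delta=0$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal U$ be the span of a set of active target coordinates that includes the first. (On Instance I all coordinates are active.) Let $B_{\mathcal U}$ be the compression of $B$ to $\mathcal U$. Over active coordinates, the functions $x_i^2-\frac23$ and $x_ix_l$ are orthogonal, with variances $2/9$ and $4/9$. Therefore, when $\theta_\star=1$,
$$\mathcal E(f_B)\ge\tfrac29\|B_{\mathcal U}-e_1e_1^\top\|_F^2\ge\tfrac29(1-B_{11})^2. \tag{7}$$

Let $X$ have as rows the projections onto $\mathcal U$ of $n$ training inputs. Let $\mathcal V$ be its row space, and let $v$ be the projection of $e_1$ onto $\mathcal V$. If $X$ has full row rank, then
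$$\|v\|^2=(Xe_1)^\top(XX^\top)^{-1}Xe_1\le n/s_{\min}(X)^2. \tag{8}$$

**Lemma 4.** *Fix the training data. Suppose that all pre-trained neurons are orthogonal to $\mathcal U$, that $n\le\frac12\dim\mathcal U$, and that $\|v\|\le\beta/4$. Then an equivariant algorithm has $\mathcal E(f_B)\ge\frac29(1-\beta)^2$ with probability at least $1-Ce^{-c\beta^2\dim\mathcal U}$.*

*Proof.* Let $O$ be an independent Haar orthogonal map on $\mathcal U\cap\mathcal V^\perp$, extended by the identity. It fixes all inputs of the algorithm, so $O^\top BO$ has the law of $B$. It also preserves $\|B_{\mathcal U}\|_F$. If this norm exceeds $2$, the claim follows from the first inequality in (7).

Otherwise, write $Oe_1=v+w$, where $w$ is uniform on a sphere of radius at most $1$ in $\mathcal U\cap\mathcal V^\perp$. Then
$$(O^\top BO)_{11}\le2\|v\|+\|B_{\mathcal U}w\|.$$
The last term is $2$-Lipschitz in $w$ and has mean at most $2/\sqrt{\dim\mathcal U-n}$. By concentration on the sphere, it is at most $\beta/2$ with the stated probability. Now apply (7). ∎

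*Proof of Theorem 1(b).* On Instance I, let $\mathcal U$ be spanned by all coordinates except $j$. On Instance II, let it be spanned by $e_1$ and the nuisance coordinates. By (F2) and (8), $\|v\|^2\le Cn_t/N$ with probability $1-2e^{-cN}$. For small enough $c$, Lemma 4 applies. ∎

*Proof of Theorem 1(a).* The rescaling $(\theta_s,\theta_t,\phi)\mapsto(\theta_s/z^2,\theta_t/z^2,z\phi)$ preserves both predictors, and a suitable $z$ equalizes $\lambda_s$ and $\lambda_\phi$. After dividing by their common value, (1) becomes
$$J=F+a'L_{\widehat{\mathcal D}_t}(\theta_t,\phi)+\tau_0\|\theta_t\|^2,\qquad F=\frac a\pi L_{\mathcal D_s}(\theta_s,\phi)+\Omega(\theta_s,\phi),$$
with $a,a'\ge0$ and $\tau_0>0$. Put $\tau=\beta^2\tau_0$ and $\delta_0=10^{-5}\beta^2$. The canonical network of $\mu A_k$ has
$$F=g(\mu):=a(1-\mu)^2+\Omega_*|\mu|^{2/3}.$$
Let $g_*=\min_{\mu\in\mathbb R} g(\mu)$.

**The good event.** Let $Z_1\in\mathbb R^{n_t\times r}$ contain the nuisance coordinates of the target sample. Let $Z_2$ contain the squared coordinates of view $k$, and let $\mathbf y$ be the label vector. Apply (F2) to $Z_1$, and to the differences of disjoint pairs of columns of $Z_2$. This gives
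$$s_{\min}(Z_1)^2,\ s_{\min}(Z_2)^2\ge c_1r$$
for a universal $c_1$. If $n_t\le cr$ with $c=c(\beta)$ small, a chi-squared tail bound also gives $\|\mathbf y\|_1,\|\mathbf y\|_2^2\le\delta_0c_1r$. These bounds hold together with probability $1-Ce^{-cr}$. The rest of the proof is deterministic.

**Two competitors.** There are vectors $z_\pm$, supported on the nuisance coordinates, with $Z_1z_\pm=\sqrt{\mathbf y_\pm}$ and $\|z_+\|^2+\|z_-\|^2\le\delta_0$. Here $\mathbf y_\pm$ are the positive and negative parts of $\mathbf y$. To a canonical network with $F=g_*$, add the neurons $\sqrt h\,z_\pm$ with target weights $\pm1/h$ and zero source weights. This interpolates the target at an extra cost of at most $h\delta_0+2\tau_0/h^2$. Taking $h=(\tau_0/\delta_0)^{1/3}$ gives
$$\min J\le g_*+\tfrac12\tau^{1/3}. \tag{9}$$

Next, for $u>0$, the canonical network of $u^{3/2}A_k$ has $r$ coordinate neurons of squared norm at least $u$. Its features interpolate $\mathbf y$ with $\|\theta_t\|^2\le\delta_0/u^2$. Hence
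$$\min J\le g(u^{3/2})+10^{-5}\tau/u^2. \tag{10}$$

Now take a minimizer of $J$, with $A=A(\theta_s,\phi)$ and $B=A(\theta_t,\phi)$. By (7), it suffices to rule out $B_{11}\ge\beta$, so assume this inequality. Let $p=\|\phi^\top e_1\|^2$. Since $B_{11}\le p\|\theta_t\|$, we have $p>0$ and
$$J\ge F+\tau/p^2,\qquad p/2+\tau/p^2\ge\tau^{1/3}, \tag{11}$$
where the second inequality is AM-GM.

**Step 1: the source weight and the network are not small.** By (5) and (6),
$$F\ge a-a\min\{1,2\Omega^{3/2}\}+\Omega.$$
If $a\le1/4$ or $\Omega\le1/(16a^2)$, this gives $F\ge a+\Omega/2\ge g_*+p/2$. Then (11) contradicts (9). Hence
$$a>1/4,\qquad\Omega>1/(16a^2). \tag{12}$$

**Step 2: a lower bound on $F$.** Write $A=A_t+E$ as in Lemma 3. Set $U=\sum_j|t_j|^{2/3}$ and $\eta=c_0(d\|E\|_F)^{2/3}$. By Young's inequality,
$$\frac{c\|E\|_F^2}{4\pi d^4}\ge2\eta-\nu,\qquad\text{where }\nu=C\pi^{1/2}d^3.$$
We have $\nu\le1$ when $C_0$ is large. So (6) and (12) imply
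$$F\ge a(1-\bar t)^2+\Omega+2\eta-\nu. \tag{13}$$

Lemma 1 and (F1) give $\Omega+\eta\ge\Omega_*U$. Apply them again after setting the first row of $\phi$ to zero. This lowers $\Omega$ by $p$, lowers $R(A_t)$ by $|t_1|^{2/3}\le U$, and does not increase $\|E\|_F$. Together the two bounds give
$$\Omega+\eta\ge\Omega_*U+(p-c_0U)_+. \tag{14}$$
Put $u=\min\{U,1\}$ and $\mu=u^{3/2}$. Since $|\bar t|\le U^{3/2}$, we have $(1-\bar t)^2\ge(1-\mu)^2$. Using also $\Omega_*\ge c_0$, we obtain from (13) and (14) that
$$F\ge g(\mu)+(p-2u)_+-\nu. \tag{15}$$

**Step 3: the case $\tau>32\nu$.** If $p\ge4u$, then (11) and (15) give
$$J\ge g_*-\nu+\tau^{1/3}>g_*+\tfrac12\tau^{1/3},$$
contradicting (9). If $p<4u$, they give
$$J\ge g(\mu)-\nu+\frac{\tau}{16u^2}>g(\mu)+\frac{\tau}{32u^2},$$
contradicting (10).

**Step 4: the case $\tau\le32\nu$.** Here "negligible" refers to size parameter $d$ and small parameter $\pi$. By (9), $F$ exceeds $g_*$ by at most a negligible amount. So (15) shows that $p\le3$ and that $g(\mu)-g_*$ is negligible.

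We first show that $u>1/16$. Both $a=g(0)$ and $\Omega_*=g(1)$ are at least $g_*$, and $g_*\ge1/16$ by (12). If $u\le1/16$, then
$$g(\mu)\ge g_*\big((1-\mu)^2+u\big)\ge g_*+u/32,$$
so $u$ is negligible. Also $a(1-\mu)^2\le g(\mu)\le\Omega_*+1$, so $a\le Cr$. It follows that
$$\Omega\le F-a(1-\mu)^2\le(F-g_*)+2a\mu$$
is negligible. This contradicts (12) when $C_0$ is large.

Now rewrite (13) as
$$F\ge g(\bar t)+\Omega_*\big(U-|\bar t|^{2/3}\big)+\big(\Omega+\eta-\Omega_*U\big)+\eta-\nu .$$
The three middle terms are nonnegative and $g(\bar t)\ge g_*$, so all three are negligible. Moreover $\Omega_*U\le F+\nu$, which gives $U\le2$. By Lemma 2, there is a view $j$ with
$$|t_j|^{2/3}\in[1/17,2],\qquad A\approx t_jA_j,\qquad\Omega\approx c_0R(t_jA_j).$$
By Lemma 1, $\phi$ is negligibly close to the canonical extractor of $t_jA_j$. That extractor has $r$ coordinate neurons of squared norm at least $2^{1/3}/17>1/16$.

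Exchange views $j$ and $k$ in the rows of $\phi$, doing nothing if $j=k$. The source distribution is invariant under this exchange, so $F$ is *exactly* unchanged. The new target feature matrix is negligibly close to one with least singular value at least $\sqrt{c_1r}/16$. Its own least singular value is therefore at least $\sqrt{c_1r}/20$, and it interpolates $\mathbf y$ with $\|\theta_t\|^2\le400\delta_0$. The new objective is at most
$$F+\tau/250<F+\tau/9\le J.$$
This contradicts minimality. ∎

### A.3 Proof of Theorem 2

Each of the finitely many events below is required with failure probability a small constant multiple of $\xi$. Let $(\theta_s,\phi)$ be an $\varepsilon$-minimizer. Put $A=A(\theta_s,\phi)$ and $\Delta(A)=\|f_A-f_s\|_{L^2(\mathcal D_s)}$.

**Step 1: the source sample.** By the Paley–Zygmund inequality, the set $\{x:(f_A-f_s)^2\ge\Delta(A)^2/2\}$ has probability at least $1/(4\kappa_s)$. Treat the threshold as a free parameter. These sets are then defined by a polynomial of degree at most six in $O(d\min\{m,d\})$ parameters. By (F4), uniformly over networks of width $m$,
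$$\widehat{\mathcal D}_s\big\{(f_A-f_s)^2\ge\Delta(A)^2/2\big\}\ge1/(8\kappa_s). \tag{16}$$

Let $Z$ be the supremum of $|\mathbb E_{\widehat{\mathcal D}_s}(y-f_s)f|$ over quadratic forms $f$ with $\|f\|_{L^2(\mathcal D_s)}\le1$. The residual $y-f_s$ is orthogonal to all quadratic forms. Expanding in an orthonormal basis and using Cauchy–Schwarz gives $\mathbb EZ^2\le d^2\sqrt{\kappa_s}\,\sigma_s^2/n_s$. By Markov's inequality we may assume $32\kappa_sZ^2\le\lambda^{3/2}$. For $A^\circ\in\mathcal L$, it follows that
$$L_{\widehat{\mathcal D}_s}(A)-L_{\widehat{\mathcal D}_s}(A^\circ)\ge\frac{\Delta^2}{16\kappa_s}-2Z\Delta\ge\frac{\Delta^2}{32\kappa_s}-\lambda^{3/2}.$$

**Step 2: continuity of the ridge predictor.** By sub-Gaussianity, we may assume that the mean of $y^2$ on each half of the target sample is at most $P^C$. With $H$ the training feature matrix and $n$ its number of rows,
$$\widehat\theta(\phi)=(H^\top H/n+\gamma I)^{-1}H^\top\mathbf y/n.$$
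The inverse has norm at most $1/\gamma\le P$. Furthermore,
$$\|h_\phi(x)-h_{\phi'}(x)\|\le\|x\|^2(\|\phi\|_F+\|\phi'\|_F)\|\phi-\phi'\|_F.$$
So on the ball $\|\phi\|_F^2\le\Omega_*+1$, both $\widehat f_\phi(x)$ for $\|x\|\le P$ and $L_{\rm val}(\phi)$ are bounded by $P^C$ and are $P^C$-Lipschitz in $\phi$. They are also invariant under permutations and sign changes of neurons. Choose $C_1$ so that moving $\phi$ by $2P^{-C_1}$ changes each of them by at most $\gamma$.

**Step 3: localization.** Compare (3) with its value at $\phi^\circ$ and the associated source head. By Step 1,
$$\frac{\Delta^2}{32\kappa_s}+\lambda(\Omega-\Omega_*)+\rho L_{\rm val}(\phi)\le\rho L_{\rm val}(\phi^\circ)+\varepsilon+\lambda^{3/2}. \tag{17}$$
Lemma 1, (F1) and Young's inequality give
$$\lambda(\Omega-\Omega_*)\ge-c_0\lambda(d\Gamma\Delta)^{2/3}\ge-\frac{\Delta^2}{64\kappa_s}-P^C\lambda^{3/2}.$$
Since $\varepsilon\le\rho=\lambda^{5/4}$, we conclude that
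$$\Delta^2\le P^C\lambda^{5/4},\qquad\Omega\le\Omega_*+P^C\lambda^{1/4},\qquad L_{\rm val}(\phi)\le L_{\rm val}(\phi^\circ)+\frac\varepsilon\rho+P^C\lambda^{1/4}. \tag{18}$$

Any sequence of networks satisfying the first two bounds with $\lambda\to0$ is bounded. Its limit points have $A\in\mathcal L$ and $\Omega=\Omega_*$. So there is a deterministic $\lambda_0$ below which these two bounds force $\mathrm{dist}(\phi,\mathcal S)\le P^{-C_1}$. We also require $P^C\lambda_0^{1/4}\le\gamma$.

Fix a $P^{-C_1}$-net $\phi^{(1)},\dots,\phi^{(K)}$ of $\mathcal S$, independently of the data, and put $\phi^{(0)}=\phi^\circ$. By Step 2, some index $\hat\jmath$ satisfies
$$\|\widehat f_\phi-\widehat f_{\phi^{(\hat\jmath)}}\|_\infty\le\gamma,\qquad L_{\rm val}(\phi^{(\hat\jmath)})\le L_{\rm val}(\phi^{(0)})+\varepsilon/\rho+2\gamma. \tag{19}$$

**Step 4: the transferable head.** Let $q_j=\widehat f_{\phi^{(j)}}-f^\circ$. Write $y=f^\circ+b+\zeta$, where $|b(x)|\le\omega$ and $\zeta$ is the noise. Below, norms and inner products marked tr or val are empirical, and unmarked norms are in $L^2(\mathcal D_t)$.

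By (F2), both empirical norms are equivalent to the population norm on $\mathcal H$. Conditionally on the inputs, a $\frac12$-net of the empirical unit sphere of $\mathcal H$ gives
$$\langle f,\zeta\rangle_{\rm tr}\le C\sigma\|f\|_{\rm tr}\sqrt{(s+\log(1/\xi))/n_t}\qquad\text{for all }f\in\mathcal H.$$
Optimality of the ridge head gives $\|q_0\|_{\rm tr}^2\le2\langle q_0,b+\zeta\rangle_{\rm tr}+\gamma\|\theta^\circ\|^2$. Since $q_0\in\mathcal H$,
$$\|q_0\|_{\rm val}^2\le C\Big(\frac{\sigma^2(s+\log(1/\xi))}{n_t}+\omega^2+\gamma\|\theta^\circ\|^2\Big). \tag{20}$$

**Step 5: selection.** Conditionally on the training half, $q_0,\dots,q_K$ are fixed quadratic forms. The Paley–Zygmund, Chernoff and sub-Gaussian tail bounds, with a union bound, give for all $j$
$$\|q_j\|_{\rm val}^2\ge\frac{\|q_j\|^2}{16\kappa_t},\qquad|\langle q_j,\zeta\rangle_{\rm val}|\le C\sigma\|q_j\|_{\rm val}\sqrt{\frac{\log(K/\xi)}{n_t}}.$$
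Expanding the squares in (19) gives
$$\|q_{\hat\jmath}\|_{\rm val}^2\le\|q_0\|_{\rm val}^2+2\langle q_{\hat\jmath}-q_0,\,b+\zeta\rangle_{\rm val}+\varepsilon/\rho+2\gamma.$$
Therefore
$$\|q_{\hat\jmath}\|^2\le C\Big(\|q_0\|_{\rm val}^2+\frac{\sigma^2\log(K/\xi)}{n_t}+\omega^2+\frac\varepsilon\rho+\gamma\Big).$$
Finally, $\mathcal E(\widehat f_\phi)\le3(\gamma^2+\|q_{\hat\jmath}\|^2+\omega^2)$, and (20) completes the proof. ∎

### A.4 Proof of Corollary 1

By Lemma 3, $K\le k$ and $\Gamma\le(d/\pi)^C$. Almost surely $|f_A-f_s|\le\|x\|^2\Gamma\Delta(A)$, so also $\kappa_s\le(d/\pi)^C$. Take $\phi^\circ$ to be the canonical extractor of $A_1$. On the target, its only nonzero feature is $2^{1/3}x_1^2$. Hence $s=1$, $\omega=\sigma_s=0$, $\|\theta^\circ\|\le1$ and $\kappa'=O(1)$. By (F3), $\kappa_t=O(1)$. So we can take $P$ polynomial in $d(1+\sigma)/(\pi\gamma)$.

**A polynomial $\lambda_0$.** We replace the compactness argument, using $\lambda$ as the small parameter. Suppose $\Delta(A)$ and $(\Omega-\Omega_*)_+$ are negligible, as (18) ensures. Then $A\approx A_t$ for some $t$ with $\bar t=1$. By Lemma 1 and (F1), $\sum_j|t_j|^{2/3}\approx1$. Lemma 2 gives $A\approx A_j$ for some $j$, and Lemma 1 shows that $\mathrm{dist}(\phi,\mathcal S)$ is negligible. Thus $\lambda_0=P^{-C}$ suffices. This proves the corollary on Instance II.

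**Removing the width on Instance I.** The source is a mixture of two product laws with weights at least $1/3$, so (F3) gives $\kappa_s=O(1)$. Let $m_0$ be a large universal constant. With $n_s\ge C(d+\log\frac1\xi)$, we may assume that (16) holds for all matrices of rank at most $m_0$. By (F2), we may also assume $\|\mathbb E_{\widehat{\mathcal D}_s}xx^\top\|\le2$.

Write $\widehat L=L_{\widehat{\mathcal D}_s}(A)$. Here $\Omega_*=c_0$, and comparison with $\phi^\circ$ gives
$$\widehat L+\lambda(\Omega-c_0)+\rho L_{\rm val}(\phi)\le\rho L_{\rm val}(\phi^\circ)+\varepsilon. \tag{21}$$
So $\widehat L$ and $(\Omega-c_0)_+$ are negligible, and $R(A)\le2$.

Split $A=A'+A''$, where $A'$ keeps the $m_0$ eigenvalues of largest magnitude. Each eigenvalue of $A''$ has magnitude at most $(2/m_0)^{3/2}$, so $\|A''\|_*\le\sqrt{2/m_0}\,R(A'')$. By (16),
$$\Delta(A')\le C\,\mathbb E_{\widehat{\mathcal D}_s}|f_{A'}-y|\le C\big(\widehat L^{1/2}+\|A''\|_*\big),$$
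where $C$ does not depend on $m_0$. By (5) and (6), $R(A')\ge|\ell(A')|^{2/3}\ge1-2\Delta(A')$. For $m_0$ large enough, therefore,
$$\Omega/c_0\ge R(A')+R(A'')\ge1-C\widehat L^{1/2}+\tfrac12R(A'').$$

This shows that $R(A'')$ is negligible, and hence so is $\Delta(A)$. It also shows that $\widehat L+\lambda(\Omega-c_0)\ge-C\lambda^2$, so (21) yields the last inequality of (18). By the preceding paragraph on $\lambda_0$, (19) holds. Steps 4 and 5 of Section A.3 then apply unchanged. ∎

### A.5 Proof of Theorem 3

(a) The source law and the law of the target inputs do not depend on $j$ or $\theta_\star$. The $k$ functions $\theta_\star x_j^2$ have pairwise $L^2$ distance $2\theta_\star/3$. An estimator with excess risk below $\theta_\star^2/9$ therefore identifies $j$.

For $\sigma>0$, the laws of the target samples have pairwise Kullback–Leibler divergence $2n_t\theta_\star^2/(9\sigma^2)$. Take $\theta_\star^2=\min\{1,\sigma^2\log k/(10n_t)\}$, so that this is at most $(\log k)/45$. By Fano's inequality for $k\ge3$, and Le Cam's for $k=2$ [17, Chapter 2], every test then errs with probability at least a universal constant for some $j$.

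For $\sigma=0$, take $\theta_\star=1$ and $j$ uniform. Given the inputs, the labels take at most $2^{n_t}$ values. So $j$ is identified with probability at most $2^{n_t}/k\le1/2$.

(b) We apply Lemma 4 with $\mathcal U=\mathbb R^d$, $\beta=1/2$ and all $n=n_s+n_t$ inputs. If $k\le d/2$, then (F2) applied to the nuisance coordinates gives $s_{\min}(X)^2\ge c_2d$ with high probability, for a universal $c_2$. Hence $\|v\|^2\le Cn/d$ by (8). If $k>d/2$, the first $k$ coordinates of the inputs are exchangeable, so $\mathbb E\|v\|^2\le n/k\le2n/d$.

In both cases, $\|v\|\le1/8$ with probability at least $3/4$ when $n\le cd$ and $d\ge C$. Lemma 4 then gives excess risk at least $\frac29\cdot\frac14=\frac1{18}$ with probability at least $1/2$. ∎
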